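# Near-Optimality of Multi-Client Lower Bounds for the Facility Location Problem with Clients' Preferences and Bounded Cost Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**—The uncapacitated facility location problem with strict clients' preferences is considered. The $t$-client bound is the value of an explicit linear program of size $N^{O(t)}$, where $N$ is the number of facility–client pairs. For every individual preference matrix, this bound is compared with all linear relaxations that can be designed for that matrix. Suppose that some relaxation with $R$ inequalities has integrality gap at most $\varepsilon$ whenever the service costs of each client differ by at most a factor of two. It is proved that the $t$-client bound with $t=(\varepsilon^{-1}\ln R)^{O(1)}$ then has gap $O(\varepsilon\ln^2N\ln\ln R)$ on the same instances. For classes of matrices closed under deleting facilities and clients, relaxations of size $\exp((\varepsilon^{-1}\ln N)^{O(1)})$ with gap $\varepsilon$ on such instances exist exactly when perfect formulations of size $2^{O(m^{1-\delta})}$ exist for some $\delta>0$, where $m$ is the number of facilities. Both properties are characterized by the clients' first three choices. No complexity assumptions are used.

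**Keywords:** bilevel facility location, lower bounds, integrality gap, extended formulations, set packing, separators.

## INTRODUCTION

In the facility location problem with clients' preferences, a firm opens facilities and pays for serving the clients, but it does not assign them. Each client goes to the open facility that he ranks highest, and the rankings need not agree with the firm's costs. The model goes back to [1]. It is equivalent to the minimization of pseudo-Boolean functions (see [2]), and its revenue version is known as assortment optimization under rankings (see [3]).

Exact methods for this problem depend on lower bounds from linear programming. Inequalities for a single client were given in [1], an extended formulation in [4], and inequalities for several clients in [5]. Vasil'ev, Klimentova, and Kochetov [6] added new inequalities and compared the resulting bounds $LB_1,\dots,LB_8$. The strongest of them uses all clique inequalities of a set packing relaxation. These results compare particular formulations with one another. They leave open how small the integrality gap can be made for given preferences, and which formulation achieves this.

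In this paper, we show that one explicit family of programs is nearly the best possible for *every* matrix of strict preferences, provided that the service costs of each client lie within a factor of two. The opening costs are arbitrary. The programs are of Sherali–Adams type [7] and describe the joint choices of $t$ clients. The competing relaxation may depend on the preference matrix in any way and may use any auxiliary variables. If it has $R$ inequalities and gap at most $\varepsilon$ on all such instances, then $t=(\varepsilon^{-1}\ln R)^{O(1)}$ clients give the gap $O(\varepsilon\ln^2N\ln\ln R)$ (Theorem 3). We also determine the hereditary classes of preferences that have accurate relaxations of quasi-polynomial size for these costs, and we show that they are exactly the classes with perfect formulations of size $2^{O(m^{1-\delta})}$ (Theorem 4).

The closest earlier results are those of [8, 9]. There, Sherali–Adams relaxations are shown to be nearly optimal among linear programs that handle *all* instances of a constraint satisfaction problem. The proofs plant a hard instance on freely chosen variables, which is impossible when the structure is fixed. For quadratic Boolean optimization on a fixed graph, the size of a perfect formulation is governed by treewidth [10], and structural conditions for the accuracy of Sherali–Adams relaxations are given in [11]. In our problem, a single client already produces an incidence graph of linear treewidth, so a different obstruction is needed.

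Our proof combines several known ideas. The alternative between a separator and an induced minor, obtained by sampling paths, is due to Korhonen and Lokshtanov [12]. We prove a weighted version with short paths by ball growing, as in [13]. Separators underlie the quasi-polynomial approximation schemes for planar packing problems [14] and, more recently, for independent sets in graphs without a fixed induced minor [15]. The latter scheme is the nearest algorithmic relative of our Theorem 1. Conditioning on random variables to remove correlations comes from [16, 17].

Section 1 defines the problem and the $t$-client bound. Section 2 describes the obstruction. Section 3 shows that the bound is accurate when the obstruction is absent, and Section 4 shows that no small relaxation is accurate when it is present. Classes of preferences are treated in Section 5.

## 1. STATEMENT OF THE PROBLEM

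Let $I$ be a set of $m$ facilities and $J$ a set of $n$ clients, and put $N=\max\{mn,3\}$. The opening costs are $f_i\ge0$, and the service costs are $c_{ij}\ge0$. The preference matrix $g=(g_{ij})$ has distinct entries in each column, and smaller entries are preferred. For a *pair* $u=(i,j)\in I\times J$, put
$$i(u)=i,\qquad S_u=\{k\in I: g_{kj}<g_{ij}\},\qquad \bar S_u=S_u\cup\{i\}.$$

A *solution* is a nonempty set $Y\subseteq I$ of open facilities. It is encoded by a 0–1 vector $(x,y)$, where $y_i=1$ if $i\in Y$, and $x_{ij}=1$ if $Y\cap\bar S_{(i,j)}=\{i\}$. The problem is to find
$$\mathrm{Opt}=\min_Y F(Y),\qquad F(Y)=\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i.\tag{1}$$
Let $P_c$ be the convex hull of these vectors. It depends only on $g$.

**Definition 1.** A *relaxation* for $g$ is a polytope in the variables $x,y$ and any auxiliary variables whose projection contains $P_c$. Its *size* is the number of inequalities describing it. It is a *perfect formulation* if the projection equals $P_c$. Its *gap* on an instance is $(\mathrm{Opt}-\mathrm{LP})/\mathrm{Opt}$, where LP is the minimum of objective (1) over the polytope.

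Put
$$w_j=\max_i c_{ij}-\min_i c_{ij},\qquad \Delta=\sum_{j\in J}w_j.$$
An instance is *balanced* if $\max_ic_{ij}\le2\min_ic_{ij}$ for all $j$. Our estimates have the form $\mathrm{Opt}-\mathrm{LP}\le\varepsilon\Delta$ and hold for all costs. They bound the gap by $\varepsilon$ on balanced instances, and by $(\rho-1)\varepsilon$ if the factor 2 is replaced by $\rho$.

Pairs $u$ and $v$ *conflict* if $i(u)\in S_v$ or $i(v)\in S_u$. In particular, different pairs of one client conflict. A *packing* is a set $A$ of pairs without conflicts. It *uses* the facilities $i(u)$, $u\in A$. If exactly these facilities are opened, then $x_u=1$ for all $u\in A$.

Fix an integer $t\ge1$. For every packing $A$ with $|A|\le t$ and every $i\in I$, introduce variables $x_A$ and $y_{A,i}$. Variables indexed by sets that are not packings are read as zero. Identify $x_{\{(i,j)\}}$ with $x_{ij}$ and $y_{\varnothing,i}$ with $y_i$, and impose
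$$x_\varnothing=1,\qquad 0\le y_{A,i}\le x_A,\tag{2}$$
$$\sum_{k\in I}x_{A\cup\{(k,j)\}}=x_A,\qquad\sum_{k\in I}y_{A\cup\{(k,j)\},i}=y_{A,i},\qquad |A|<t,\quad j\in J,\tag{3}$$
$$y_{A,i}=x_A\ \text{ if $A$ uses } i,\qquad y_{A,i}=0\ \text{ if } i\in S_u\text{ for some }u\in A.\tag{4}$$

**Definition 2.** The *$t$-client bound* $LB(t)$ is the minimum of objective (1) subject to (2)–(4).

Every solution satisfies (2)–(4) with $x_A=\prod_{u\in A}x_u$ and $y_{A,i}=x_Ay_i$. Hence, this is a relaxation of size $N^{O(t)}$. For any $t$ clients and one variable $y_i$, it specifies a distribution on patterns that occur in solutions. Therefore, it implies every valid inequality in these variables. In particular, $t=2$ gives inequalities (16), (17), (19), and (27) of [6].

We will use two simple facts:
$$\mathrm{Opt}-LB(t)\le\Delta\ \text{ for all }t,\qquad LB(t)=\mathrm{Opt}\ \text{ for }t\ge n.\tag{5}$$
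For the first, note that $\sum_iy_i\ge1$ and compare with opening only a facility of least $f_i$. For the second, draw a packing with $n$ pairs according to $x_A$ and open the facilities that it uses.

## 2. THE INCIDENCE GRAPH OF THE PREFERENCES

Let $B$ be the bipartite graph on $I\cup(I\times J)$ in which each pair $u$ is adjacent to the facilities of $\bar S_u$. Two vertex sets *touch* if they intersect or are joined by an edge. A simple graph is *admissible* if all its degrees are 2 or 3.

**Definition 3.** A *copy of $H$ with stretch $L$* in $g$ is an induced subgraph of $B$ obtained from $H$ by replacing every edge with a path of length between 7 and $L$. The matrix $g$ is *$(h,L)$-universal* if it contains such a copy of every admissible graph with at most $h$ vertices.

We show that a matrix that is not universal yields light separators.

**Lemma 1.** *Let $M\ge3$ be an integer, $0<\alpha<1$, and $\lambda=7\alpha^{-1}\ln M$. Let $G$ be a graph with vertex weights $\nu(v)\ge1/M$ whose sum is at most 1. Then one of the following holds.*

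(i) *There is a set $Z$ with $\nu(Z)\le\alpha$ such that each component of $G-Z$ has weight at most $3/4$.*

(ii) *There are trees $T_1,\dots,T_M$ in $G$, each of weight greater than $3/4$, whose paths have at most $\lambda$ vertices and satisfy*
$$\sum_{P\ni v}\kappa(P)\le\lambda^2\nu(v)\quad\text{for all }v,\qquad\text{where}\quad\kappa(P)=\frac1M\sum_{s=1}^M\ \sum_{(a,b):\,T_s[a,b]=P}\nu(a)\nu(b).\tag{6}$$
*Here, $T_s[a,b]$ is the path between the vertices $a$ and $b$ of $T_s$.*

**Proof.** We construct the trees one at a time. The *load* of $v$ is the left-hand side of (6), computed for the trees already constructed. Each tree adds at most $1/M$ to any one load and at most $\lambda/M$ to the sum of the loads. Hence, the set $Z_0$ of vertices with load greater than $(2\lambda/\alpha)\nu(v)$ always has weight at most $\alpha/2$.

To obtain the next tree, start with $G-Z_0$. Choose a vertex of the remaining graph. Take the least $r$ such that the layer at distance $r+1$ from it weighs at most $\alpha/2$ times the ball of radius $r$. Then $(1+\alpha/2)^r\le M$, so $r\le3\alpha^{-1}\ln M$ and $2r+1\le\lambda$. If the ball weighs more than $3/4$, its breadth-first search tree is the next tree. Otherwise, remove the ball and the layer and repeat.

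If the graph is exhausted, then $Z_0$ and the removed layers together satisfy (i). If this never happens, we obtain $M$ trees. Each tree avoids the current set $Z_0$, so the final load of $v$ is at most $(2\lambda/\alpha)\nu(v)+1/M\le\lambda^2\nu(v)$. The lemma is proved.

**Lemma 2.** *In case* (ii), *suppose that every path $P$ of $G$ is assigned a connected vertex set $\beta(P)$ of $B$ with at most $2|V(P)|$ elements, and that paths with a common end are assigned intersecting sets. If*
$$\sum_{(P,P'):\ \beta(P),\,\beta(P')\text{ touch}}\kappa(P)\kappa(P')\le2^{-15}h^{-2},\tag{7}$$
*then $g$ is $(h,28\lambda)$-universal.*

**Proof.** Let $H$ be admissible with at most $h$ vertices. Replace each edge by a path of ten edges. The resulting graph $H'$ has at most $15h$ edges.

1\. For the edges $e$ of $H'$, choose trees $T_e$ independently and uniformly from $T_1,\dots,T_M$. The at most three trees at a vertex $v$ of $H'$ intersect in weight greater than $1/4$. Choose $a_v$ in this intersection with probability proportional to $\nu$, independently for different $v$. For $e=uv$, put $P_e=T_e[a_u,a_v]$.

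If $e$ and $e'$ have no common end, then
$$\Pr(P_e=P,\ P_{e'}=P')\le4^4\kappa(P)\kappa(P').$$
By (7), the expected number of such pairs of edges with touching sets is at most $\frac12(15h)^2\cdot4^4\cdot2^{-15}h^{-2}<1$. Fix a choice in which there are none.

2\. For a vertex $v$ of $H$, let $X_v$ be the union of the sets $\beta(P_e)$ over the edges of $H'$ at $v$. For an edge $e$ of $H$, let $X_e$ be the union of the sets of its eight middle edges. All these sets are connected. Two of them touch only if they correspond to an edge and one of its ends.

For $e=uv$, take a shortest path from $X_u$ to $X_v$ within $X_u\cup X_e\cup X_v$, and let $W_e$ be its interior. In the sequence formed by $X_u$, the eight middle sets, and $X_v$, only consecutive sets touch. Hence, $W_e$ is an induced path with at least eight vertices. It avoids $X_u\cup X_v$. Only its first vertex has neighbors in $X_u$, and only its last vertex has neighbors in $X_v$.

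3\. It remains to join these paths at each vertex $v$ of $H$. Let $b_1,b_2$, and possibly $b_3$ be their ends at $v$. These vertices are pairwise nonadjacent. Join $b_1$ to $b_2$ by a shortest path $P$ with interior in $X_v$.

If $b_3$ exists, add a shortest path in $X_v\cup\{b_3\}$ from $b_3$ to a vertex $b$ that has a neighbor on $P$. This path is disjoint from $P$. If $b$ has one neighbor on $P$, that neighbor is the branch vertex. Otherwise, delete the part of $P$ strictly between the first and the last neighbors of $b$. These two neighbors are nonadjacent because $B$ is bipartite, and $b$ becomes the branch vertex.

We obtain an induced subdivision of $H$. The path replacing $e=uv$ contains $W_e$ and lies in $X_u\cup X_e\cup X_v$. Its length is therefore between 7 and $14\cdot2\lambda$. The lemma is proved.

## 3. ACCURACY OF THE $t$-CLIENT BOUND

**Theorem 1.** *There is an absolute constant $C$ with the following property. If $g$ is not $(h,L)$-universal and $t\ge Ch^4L^{11}$, then, for all costs,*
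$$\mathrm{Opt}-LB(t)\le\frac{C\ln^2N}{L}\,\Delta.$$

**Proof.** By (5), we may assume that $392\ln N<L<N$. Put
$$\alpha=\frac{392\ln N}{L},\quad\lambda=\frac L{28},\quad\gamma=\frac1{2^{15}h^2\lambda^4},\quad s=\left\lceil\frac{9\ln N}{\alpha^2\gamma^2}\right\rceil,\quad d=\lceil11\ln N\rceil.$$
Then $1/N<\alpha<1$, and $\lambda$ is the parameter of Lemma 1 for $M=N^2$. Since $ds=O(h^4L^{11})$, we may assume that $t\ge ds+2$.

Take an optimal point of (2)–(4). If $x_A>0$, then, by (3), the ratios $x_{A\cup A'}/x_A$ define consistent distributions for the suppliers of any $t-|A|$ clients. Write $p_A(u)=x_{A\cup\{u\}}/x_A$. To *reveal* a client $j$ means to draw a pair $(i,j)$ with probability $p_A(i,j)$ and add it to $A$. By (3), all the quantities
$$p_A(u),\qquad y_{A,i}/x_A\tag{8}$$
are martingales when clients are revealed in any adaptive order, as long as $|A|<t$.

1\. *The rounding procedure.* Starting from $A=\varnothing$, reveal one client and *accept* the resulting pair. The rest of the procedure is recursive. A call receives a packing $A$, a set $J'$ of unrevealed clients, and a set $U$ of their *allowed* pairs. The first call has depth 0 and receives all the remaining clients with all their pairs. A call of depth $d$, or with $w(J')=\sum_{j\in J'}w_j=0$, does nothing. Any other call performs three steps.

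*Step 1.* Choose $r$ uniformly from $\{0,\dots,s-1\}$. Draw $r$ clients independently from $J'$ with probabilities $w_j/w(J')$, and reveal them in turn. Accept the revealed pairs that lie in $U$.

*Step 2.* For the pairs $(i,j)\in U$ whose clients are still unrevealed, put
$$\nu(i,j)=w_jp_A(i,j)/w(J').$$
Discard those with $\nu<N^{-2}$. Their total weight is at most $1/N<\alpha$. For each remaining pair $u$, put $\beta(u)=\{u\}$ if $A$ uses $i(u)$, and $\beta(u)=\{u,i(u)\}$ otherwise. Let $G$ be the graph on these pairs in which $u$ and $v$ are adjacent if $\beta(u)$ and $\beta(v)$ touch in $B$. If $G$ has no set $Z$ as in Lemma 1(i), the call *fails* and stops.

*Step 3.* Discard $Z$. For each component $\Omega$ of $G-Z$, let $J_\Omega$ consist of the clients $j$ with $\sum_{i:(i,j)\in\Omega}p_A(i,j)\ge9/10$. If $J_\Omega\ne\varnothing$, make a call with these clients, their pairs in $\Omega$, and a separate copy of $A$.

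Calls of equal depth have disjoint sets of clients, and
$$w(J_\Omega)\le\tfrac{10}9\cdot\tfrac34\,w(J')=\tfrac56\,w(J').\tag{9}$$
Let $Y$ be the nonempty set of facilities of the accepted pairs. A client is *lost* if none of his pairs is accepted.

2\. *The accepted pairs form a packing.* A vertex $v$ of $G$ has $p_A(v)>0$, so $S_v$ contains no facility used by $A$. Consequently, conflicting vertices of $G$ are adjacent. Two pairs accepted on one branch of the recursion belong to a common packing $A$. Two pairs accepted on different branches were in different components of $G-Z$ in their last common call. In both cases, they do not conflict. Thus, in the solution $Y$, every client who is not lost is served according to his accepted pair.

3\. *The cost.* Fix a facility $i$. As long as $A$ does not use $i$, the vertices of $G$ with facility $i$ are pairwise adjacent, so at most one child call inherits any of them. Follow this branch until $i$ is used or no such child exists. If $i\in Y$, then $i$ becomes used on this branch, and $y_{A,i}/x_A=1$ at that moment by (4). The martingale property gives $\Pr(i\in Y)\le y_i$.

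Fix a client $j$ and put $c'_{ij}=c_{ij}-\min_kc_{kj}$. Follow the calls containing $j$ until he is revealed or no further call receives him. The nonnegative martingale $\sum_ic'_{ij}p_A(i,j)$ starts at $\sum_ic'_{ij}x_{ij}$. If $j$ is not lost, it ends at the value of $c'$ for his actual supplier. If $j$ is lost, that value is at most $w_j$. Hence,
$$\mathbb E\,F(Y)\le LB(t)+\sum_jw_j\Pr(j\text{ is lost}).\tag{10}$$

4\. *Given its input, a call fails with probability at most $\alpha$.* Let $\eta$ be the sum of $\nu(u)\nu(v)$ over the ordered pairs of equal or adjacent vertices of $G$. If the call fails, case (ii) of Lemma 1 holds. Put $\beta(P)=\bigcup_{u\in P}\beta(u)$. By (6), the sum in (7) is at most $\lambda^4\eta$. Since $g$ is not $(h,L)$-universal, Lemma 2 shows that failure implies $\eta>\gamma$.

To estimate $\mathbb E\eta$, draw clients $j_0,\dots,j_s$ independently as in Step 1. Draw their suppliers $\xi_0,\dots,\xi_s$ from the joint distribution determined by the input packing. This is possible because that packing has at most $1+(d-1)s$ pairs. Regard $j_1,\dots,j_r$ as the revealed clients. Let $\mathcal E_r$ be the event that at least one of the following holds:

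- $j_0=j_{r+1}\notin\{j_1,\dots,j_r\}$;
- $\xi_0=\xi_{r+1}\notin\{\xi_1,\dots,\xi_r\}$;
- the pairs $(\xi_0,j_0)$ and $(\xi_{r+1},j_{r+1})$ conflict.

The third condition has probability zero, and each of the first two holds for at most one $r$. Therefore, $\sum_{r<s}\Pr(\mathcal E_r)\le2$.

Equal or adjacent vertices of $G$ share an unrevealed client, share an unused facility, or conflict. Hence, $\mathbb E(\eta\mid r)$ is at most the probability of $\mathcal E_r$ in the modified experiment in which $\xi_0$ and $\xi_{r+1}$ are drawn independently, given the clients and $\xi_1,\dots,\xi_r$. By Pinsker's and Jensen's inequalities, this modification changes the probability by at most $\sqrt{\mathcal I_r/2}$, where
$$\mathcal I_r=\mathrm I(\xi_0;\xi_{r+1}\mid j_0,\dots,j_s,\xi_1,\dots,\xi_r)$$
is the conditional mutual information. The chain rule gives $\sum_{r<s}\mathcal I_r\le\ln m$. Averaging over $r$, we obtain
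$$\mathbb E\eta\le\frac2s+\sqrt{\frac{\ln m}{2s}}\le3\sqrt{\frac{\ln N}s}\le\alpha\gamma.$$
Markov's inequality proves the claim.

5\. *The lost clients.* The expected weight of the clients in failed calls is at most $d\alpha\Delta$. By (9), the calls of depth $d$ have total weight at most $n(5/6)^d\Delta\le\alpha\Delta$.

Any other lost client $j$ of positive weight was either revealed with a pair that was no longer allowed, or omitted in Step 3. Let $q_j$ be the total $p_A$-probability of all the pairs of $j$ discarded so far. In the first case, $q_j=1$. In the second case, $q_j>1/10$, because the remaining pairs of $j$ conflict with each other and thus lie in one component.

The process $q_j$ starts at zero. It is a martingale while clients are revealed, and it increases when pairs are discarded. In one call, these increases, multiplied by $w_j$ and summed over $j$, amount to at most $2\alpha w(J')$. So the final values satisfy $\mathbb E\sum_jw_jq_j\le2d\alpha\Delta$, and the expected weight of these lost clients is at most $20d\alpha\Delta$.

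Now (10) gives $\mathrm{Opt}\le LB(t)+22d\alpha\Delta$. Since $d\alpha=O(\ln^2N/L)$, the theorem is proved.

## 4. COMPARISON WITH ARBITRARY FORMULATIONS

### 4.1. Reduction from the Maximum Cut Problem

Let $G$ be a graph of minimum degree at least 2. Replace each vertex $v$ by a rooted binary tree with $\deg v$ leaves and depth $\lceil\log_2\deg v\rceil$, in which every inner vertex has two children. For each edge $uv$, join a leaf of the tree of $u$ to a leaf of the tree of $v$, using every leaf once. The resulting graph $H(G)$ is admissible and has fewer than $4|E(G)|$ vertices. In particular, $H(K_k)$ has fewer than $2k^2$ vertices.

Let $D$ be a copy of $H(G)$ in $g$, and let $I_0$ be its set of facilities. For a pair $p=(i,j)$ of $D$, the set of its neighbors in $D$ is $I_p=\bar S_p\cap I_0$. Define the affine function
$$\varphi_p=\sum_{a\in I_p}(1-y_a)-|I_p|\Bigl(1-\sum_{k\in\bar S_p}x_{kj}\Bigr).\tag{11}$$
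Consider solutions $Y\subseteq I_0$. The last bracket in (11) equals 1 if all of $I_p$ is closed, and 0 otherwise. Hence, $\varphi_p$ is a nonnegative integer that vanishes exactly when the values $y_a$, $a\in I_p$, are equal. If $|I_p|=2$, then $1-\varphi_p\in\{0,1\}$ vanishes exactly when the two values differ.

For each edge $e$ of $G$, choose a pair $p_e$ on the corresponding path of $D$ at distance at least 3 from both ends. We call these pairs *links*. Removing them splits $D$ into trees $D_v$, $v\in V(G)$. In $D_v$, choose a facility $r_v$ at distance at most 1 from the root. For a pair $p$ that is not a link, put $\psi_p=1-\varphi_p$ if $|I_p|=2$, and $\psi_p=\varphi_p$ if $|I_p|=3$.

For every $\sigma\in\{0,1\}^{V(G)}$, exactly one solution $Y_\sigma\subseteq I_0$ has $y_{r_v}=\sigma_v$ for all $v$ and makes all these functions vanish. In this solution, each variable $y_a$ of $D_v$ equals $\sigma_v$ or $1-\sigma_v$, and the choice depends only on $a$. Therefore, for $e=uv$, we can choose $\psi_{p_e}\in\{\varphi_{p_e},1-\varphi_{p_e}\}$ so that
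$$\psi_{p_e}(Y_\sigma)=[\sigma_u=\sigma_v],\tag{12}$$
where the brackets denote the indicator.

**Lemma 3.** *If $g$ contains a copy of $H(G)$, then the cut polytope of $G$ and the stable set polytope of any spanning subgraph of $G$ are affine images of faces of $P_c$.*

**Proof.** Set $y_i=0$ for $i\notin I_0$, and then set $\psi_p=0$ for all pairs of $D$ other than links. This defines a face whose vertices are the solutions $Y_\sigma$. By (12), the functions $1-\psi_{p_e}$ map it onto the cut polytope. The product $\sigma_u\sigma_v=(y_{r_u}+y_{r_v}+\psi_{p_e}-1)/2$ is affine and nonnegative on this face. Setting it to zero for the edges of a subgraph and projecting onto the variables $y_{r_v}$ gives the stable set polytope. The lemma is proved.

We use the following result of Kothari, Meka, and Raghavendra [9, Theorem 1.2 and Corollary 1.3]. There are constants $\theta_0>0$ and $k_0\ge3$ with the following property for $k\ge k_0$. Let a polytope described by fewer than $2^{k^{\theta_0}}$ inequalities contain a point for each $\sigma\in\{0,1\}^k$. For each multigraph on $k$ vertices, let an affine function be given whose value at the point of $\sigma$ is the size of the cut $\sigma$. Then, for some multigraph with at least one edge, the maximum of this function over the polytope is at least $3/2$ times the maximum cut.

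**Theorem 2.** *There is an absolute constant $\theta>0$ with the following property. Suppose that $k\ge k_0$ and $g$ contains a copy of $H(K_k)$ with stretch $L$. Then every relaxation for $g$ of size less than $2^{k^\theta}$ has gap at least $\theta/(L\ln k)$ on some balanced instance.*

**Proof.** For an edge $e=uv$ of $K_k$, take the path from $r_u$ to $r_v$ through $D_u$, $p_e$, and $D_v$. Its length is $O(L\ln k)$. Add up the functions $\psi_p$ of its pairs.

A term of the form $\varphi_p$ has the coefficient $-1$ at each $y_a$, $a\in I_p$. By the position of the links, each such $a$ has exactly one other neighbor $q$ in $D$, and $q$ has degree 2 and is not a link. For each such $p$ and $a$, add one more term $\psi_q=1-\varphi_q$. Denote the total by $\Phi_e$. All its coefficients at the variables $y$ are nonnegative.

For every solution $Y\subseteq I_0$,
$$\Phi_e(Y)\ge[y_{r_u}=y_{r_v}],\tag{13}$$
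with equality for $Y=Y_\sigma$. Indeed, all the terms are nonnegative integers. If all the terms other than $\psi_{p_e}$ vanish, then $\psi_{p_e}$ equals the right-hand side.

Given a multiset $E$ of edges, read the costs $f_i$ and $c_{ij}$ from the coefficients of $\sum_{e\in E}\Phi_e$. Shift the costs of each client so that they lie in $[w_j,2w_j]$. This changes the value of every solution by the same constant and makes the instance balanced. Each term contributes at most 3 to $\Delta$ and at most 2 to $\sum_{i\in I_0}f_i$. So every solution $Y\subseteq I_0$ costs $O(|E|L\ln k)$. Give the facilities outside $I_0$ opening costs larger than the cost of any such solution.

By (13), there is a number $b_E$ such that $b_E-F(Y_\sigma)$ is the size of the cut $\sigma$ and $b_E-\mathrm{Opt}$ is the maximum cut. Fix a lifting of each $Y_\sigma$ to the given relaxation and apply the result of [9]. The maximum cut is at least $|E|/2$, so some nonempty $E$ satisfies $\mathrm{Opt}-\mathrm{LP}\ge|E|/4$. Since $\mathrm{Opt}=O(|E|L\ln k)$, the theorem is proved.

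### 4.2. Near-Optimality of the $t$-Client Bound

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $g$ be any matrix of strict preferences, $R\ge16$, and $0<\varepsilon\le1$. Suppose that some relaxation for $g$ of size at most $R$ has gap at most $\varepsilon$ on all balanced instances. Then, for $t\ge(\varepsilon^{-1}\ln R)^C$ and all costs,*
$$\mathrm{Opt}-LB(t)\le C\varepsilon\,(\ln N)^2(\ln\ln R)\,\Delta.$$
*In particular, the gap of $LB(t)$ on balanced instances is at most $C\varepsilon\ln^2N\ln\ln R$.*

**Proof.** Let $k\ge k_0$ be the least integer with $2^{k^\theta}>R$. Then $k=(\ln R)^{O(1)}$. Put $L=\theta/(2\varepsilon\ln k)$. By Theorem 2, a copy of $H(K_k)$ with stretch $L$ would force a gap of at least $2\varepsilon$. Hence, $g$ is not $(2k^2,L)$-universal, and Theorem 1 gives the assertion.

The theorem also covers the bound $LB_8$ of [6], although that bound is defined by exponentially many inequalities. For every graph on $O(N)$ vertices, there is a polytope of size $N^{O(\ln N)}$ whose projection contains all the stable sets and satisfies all the clique inequalities (see [18, 19]). Thus, $LB_8$ is dominated by a relaxation with $\ln R=O(\ln^2N)$.

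For exact descriptions, the competitor may even be semidefinite.

**Corollary 1.** *Suppose that $P_c$ is the projection of a set defined by a linear matrix inequality of order at most $R$, where $R\ge16$. Then $\mathrm{Opt}-LB(t)\le\varepsilon\Delta$ for all costs, all $\varepsilon\in(0,1]$, and $t\ge(\varepsilon^{-1}\ln N\ln R)^C$, where $C$ is an absolute constant.*

**Proof.** By [20], such a description of the cut polytope of $K_k$ has order $2^{k^{\Omega(1)}}$. Passing to faces and affine images does not increase the order. By Lemma 3, for some $k=(\ln R)^{O(1)}$, the matrix $g$ contains no copy of $H(K_k)$ with any stretch. Apply Theorem 1 with $L$ proportional to $\varepsilon^{-1}\ln^2N$.

## 5. CLASSES OF PREFERENCES

### 5.1. A Criterion in Terms of the First Three Choices

A class of preference matrices is *hereditary* if it is closed under deleting facilities and clients. Let $\Gamma_\ell(g)$ be the graph on $I$ in which two facilities are adjacent if both are among the first $\ell$ choices of some client. We write tw for treewidth.

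**Lemma 4.** *If $m\ge3$ and $g$ is not $(h,L)$-universal, then*
$$\operatorname{tw}\Gamma_\ell(g)=O\bigl(m\ln m/L+h^2L^3\ell\bigr).$$

**Proof.** Put $M=m$, $\alpha=196\ln m/L$, and $\lambda=L/28$. We may assume that $\alpha<1$. Take $U\subseteq I$ with $|U|>b=2^{16}h^2\lambda^3\ell$. Apply Lemma 1 to the subgraph induced by $U$, with $\nu=1/|U|$.

Suppose that case (ii) holds. Let $\beta(P)$ consist of the facilities of $P$ and, for each edge of $P$, one pair $u$ such that $|\bar S_u|\le\ell$ and $\bar S_u$ contains both ends of the edge. At most $\lambda\ell$ facilities belong to $\beta(P)$ or are adjacent to it. If two such sets touch, then one of the paths passes through one of these facilities of the other path. By (6) and $\sum_P\kappa(P)\le1$, the sum in (7) is at most $2\lambda^3\ell/|U|<2^{-15}h^{-2}$. By Lemma 2, this contradicts the assumption on $g$.

Hence, deleting at most $\alpha|U|$ vertices of $U$ leaves components with at most $3|U|/4$ vertices. Recursion gives a tree decomposition of width at most $4\alpha m+b$. The lemma is proved.

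**Theorem 4.** *For a hereditary class of matrices of strict preferences, the following statements are equivalent. All the constants depend only on the class.*

(a) *For some $\delta>0$, every matrix satisfies $\operatorname{tw}\Gamma_3(g)=O(m^{1-\delta})$.*

(b) *For some $C$, we have $\mathrm{Opt}-LB(t)\le\varepsilon\Delta$ for every matrix, all costs, $0<\varepsilon\le1/2$, and $t\ge(\varepsilon^{-1}\ln N)^C$.*

(c) *For some $C$ and all $0<\varepsilon\le1/2$, every matrix has a relaxation of size at most $\exp((\varepsilon^{-1}\ln N)^C)$ with gap at most $\varepsilon$ on balanced instances.*

(d) *For some $\delta>0$, every matrix has a perfect formulation of size $2^{O(m^{1-\delta})}$.*

**Proof.** We show that each statement is equivalent to the following one, which is analogous to polynomial expansion of graphs (see [21]).

(e) For some integer $a\ge2$, no matrix of the class is $(L^a,L)$-universal for any $L\ge2$.

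1\. *Statement* (e) *implies* (b), *and* (b) *implies* (c). The first implication is Theorem 1 with $L$ proportional to $\varepsilon^{-1}\ln^2N$. The second holds because (2)–(4) has size $N^{O(t)}$.

2\. *Statement* (e) *implies* (a). We may assume that $m$ is large. Put $\ell=\lceil\sqrt m\rceil$, $L=m^{1/(8a+12)}$, $h=L^a$, and $\delta=1/(8a+13)$. Lemma 4 gives
$$\operatorname{tw}\Gamma_\ell(g')=O(m^{1-\delta})\tag{14}$$
for every submatrix $g'$ of $g$. Since $\Gamma_3\subseteq\Gamma_\ell$, statement (a) follows.

3\. *Statement* (e) *implies* (d). Suppose that the sets $\bar S_u$ cut out all subsets of some set of $6h$ facilities. Then $g$ is $(h,8)$-universal. Indeed, use one of these facilities for each vertex and three for each edge of $H$, and join consecutive facilities by a pair that cuts out exactly these two. By (e), no such set exists for $h=8^a$. By the Sauer–Shelah lemma [22], there are only $m^{O(1)}$ different sets $\bar S_u$.

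Given a solution $Y$, start with $I'=I$. While $|I'|\ge\ell$ and the first $\ell$ choices of some client within $I'$ are all closed, delete them from $I'$. There are at most $\sqrt m$ steps, and each removes a set of the form $I'\cap\bar S_u$. Hence, only $m^{O(\sqrt m)}$ final sets $I'$ occur.

For each of them, let $P(I')$ be the convex hull of the solutions $Y\subseteq I'$ in which every client has an open facility among his first $\ell$ choices within $I'$. Then $P_c$ is the convex hull of the union of these polytopes. Let $g'$ be the restriction of $g$ to $I'$. The condition for client $j$ and the values $x_{ij}$ depend only on the variables $y_i$ in one clique of $\Gamma_\ell(g')$.

Take a tree decomposition of width (14) with at most $m$ bags. For each bag, introduce a distribution on its 0–1 assignments that satisfy the conditions contained in the bag. Require adjacent bags to have equal marginals on their intersection. Such distributions extend to a global one, so they describe $P(I')$ with $2^{O(m^{1-\delta})}$ inequalities (see [23]). By Balas's theorem [24], the convex hull of a union of polytopes has a description whose size is linear in their total size. This gives (d).

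4\. *Each of* (a), (c), *and* (d) *implies* (e). Suppose that (e) fails. Then the class contains a sequence of $(h,L)$-universal matrices with $h\to\infty$ and $L=h^{o(1)}$.

Given an admissible graph $H$ with at most $h$ vertices, take a copy $D$ and delete all the facilities and clients that do not occur in it. The resulting matrix $g'$ belongs to the class and has at most $h^{1+o(1)}$ rows and columns. It still contains the copy, since each $I_p$ is an initial segment of the restricted order of its client. We make three choices of $H$.

First, let $H$ be a cubic expander with $\Theta(h)$ vertices, so that $\operatorname{tw}H=\Omega(h)$ (see [25]). Each $I_p$ is a clique of $\Gamma_3(g')$. Attaching the bags $I_p\cup\{p\}$ to a tree decomposition of this graph shows that $\operatorname{tw}H\le\operatorname{tw}D\le\max\{\operatorname{tw}\Gamma_3(g'),3\}$. Hence, (a) fails.

Second, let $H=H(K_k)$ with $k=\lfloor\sqrt{h/2}\rfloor$, and put $\varepsilon=\theta/(2L\ln k)=h^{-o(1)}$. By Theorem 2, a relaxation with gap at most $\varepsilon$ has size at least $2^{k^\theta}$, whereas (c) would give size $\exp(h^{o(1)})$. Hence, (c) fails.

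Third, by [26], there are graphs of bounded degree with $\Theta(h)$ vertices whose stable set polytopes require formulations of size $2^{\Omega(h/\ln h)}$. Add a Hamiltonian cycle to such a graph to obtain $G$, choosing the number of vertices so that $H=H(G)$ has at most $h$ vertices. By Lemma 3, the same lower bound holds for perfect formulations for $g'$. Hence, (d) fails. The theorem is proved.

The number three in (a) cannot be replaced by two. Let the facilities be the edges of a cubic expander and the clients its vertices. Each client ranks his three incident edges first and the other edges in a common order. Then $\Gamma_3$ is the line graph of the expander and has linear treewidth. In any submatrix, however, deleting the first two facilities of the common order from $\Gamma_2$ leaves a graph of maximum degree at most 2. So $\operatorname{tw}\Gamma_2\le4$.

### 5.2. Preferences Determined by Distances

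Suppose that client $j$ ranks the facilities by $\pi_i+\operatorname{dist}(i,j)$, where $\pi_i\ge0$ is a price. Ties are broken by a common order of the facilities. The firm's costs need not be related to the distances.

**Corollary 2.** *Let the distances be measured in a connected network with positive edge lengths and no $K_r$ minor, where $r\ge3$ is fixed, or in a normed plane. Then statements* (a)–(d) *hold, and $t=O(\varepsilon^{-11}\ln^{22}N)$ suffices in* (b). *For distances in three-dimensional Euclidean space, all four statements fail, even with zero prices.*

**Proof.** In the network case, move each facility $i$ to a new leaf attached by an edge of length $\pi_i+1$. This preserves the rankings and creates no $K_r$ minor. Suppose that $g$ contains a copy $D$ of $H(K_r)$. Assign each vertex of the network to its nearest facility in $I_0$, with the same rule for ties. The resulting cells are nonempty and connected. Contracting them gives a minor with vertex set $I_0$.

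Let $p=(i,j)$ be a pair of $D$ and let $a\in I_p$. If a vertex on a shortest path from $j$ to $a$ is assigned to $b\ne a$, then $j$ prefers $b$ to $a$, and so $b\in I_p$. Thus, $I_p$ is connected in the minor. It follows that the facilities of each tree $D_v$ form a connected set, and the links join any two of these sets. This gives a $K_r$ minor, a contradiction. Hence, $g$ is not $(2r^2,L)$-universal for any $L$. Statement (e) follows, and Theorem 1 gives the bound on $t$.

In a normed plane, draw all the segments between clients and facilities and subdivide them at their intersections. This gives a planar network with the same client–facility distances.

In $\mathbb R^3$, place facilities at $(a,0,0)$ and $(0,b,1)$ for $a,b\in\{1,\dots,k\}$. These two facilities are the first two choices of a client at $(a,b,(a^2-b^2+1)/2)$. Hence, $\Gamma_3$ contains $K_{k,k}$ while $m=2k$, and (a) fails. The corollary is proved.

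## CONCLUSIONS

The multi-client bounds continue the comparison made in [6]:
$$LB_6\le LB(2)\le LB(3)\le\dots\le LB(n)=\mathrm{Opt}.$$
For every matrix of strict preferences, the worst-case gap of this sequence on balanced instances and that of arbitrary linear relaxations are governed by the same obstruction, namely, short induced subdivisions in the incidence graph. As a result, any accuracy $\varepsilon$ attained with $R$ inequalities is attained by $(\varepsilon^{-1}\ln R)^{O(1)}$ clients, up to the factor $O(\ln^2N\ln\ln R)$. For hereditary classes, the first three choices decide both whether accurate relaxations of quasi-polynomial size exist for such instances and whether perfect formulations of size $2^{O(m^{1-\delta})}$ exist.

The exponents in our estimates are large, so the results concern the limits of formulations and do not yield a practical method. It remains open whether the logarithmic loss in Theorem 3 is necessary, and whether $t$ can be made independent of $N$ for planar networks. We also do not bound the relative gap for unbounded cost ratios or treat a prescribed number of open facilities.
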